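\documentclass[10pt,a4paper]{article}
\usepackage[margin=68pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbf{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}_n}
\newcommand{\umin}{u_{\min}}
\DeclareMathOperator{\SPAN}{span}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Greedy Robust Linear Regression - A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Greedy Algorithm for Robust Denoising (GARD) fits a linear model by Least-Squares, marks the observation with the largest residual as an outlier, and repeats. Papageorgiou, Bouboulis and Theodoridis proved that it recovers the regression vector and the sparse outliers exactly, under a condition on a \textit{smallest principal angle}. We give a short, self-contained proof of their theorem. It rests on one chain of norm inequalities, which shows that the residual is close, entry by entry, to the current error in the outlier estimate. No matrix is inverted and no iterate is computed. The proof works under a weaker hypothesis, which does not involve the magnitudes of the outliers. The same chain yields the support recovery theorem for bounded inlier noise, where it lowers the constant $2+\sqrt6$ to the optimal value $2$.
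\end{abstract}

\section{Introduction}
\label{sec:intro}
A few grossly corrupted observations, or \textit{outliers}, are enough to ruin a Least-Squares estimate. When they are rare, they can be modeled as a \textit{sparse} vector and estimated along with the regression coefficients. This may be done by convex relaxation \cite{candes,mitra} or by greedy selection, in the manner of Orthogonal Matching Pursuit (OMP). The Greedy Algorithm for Robust Denoising (GARD) of Papageorgiou, Bouboulis and Theodoridis \cite{gard} is of the second kind. Their main theorem \cite[Theorem 3]{gard} says that, without inlier noise, GARD is exact whenever the regressor subspace makes a large enough angle with every sparse vector.

Here we prove that theorem by comparing the residual with the \textit{error} in the outlier estimate. As long as the selections have been correct, this error is supported on the true outliers, and the residual differs from it by less than half of its largest entry. The next selection is therefore correct too. The comparison is invariant under scaling, so there is no need to compute the error or to bound its size. These two tasks take up most of the original proof.

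Section \ref{sec:prelim} sets up the model and reviews the earlier arguments, and Section \ref{sec:gard} recalls the algorithm. The results are stated in Section \ref{sec:theory} and summarized in Section \ref{sec:concl}. Appendix \ref{app:A} proves the main theorem directly from the definitions, and Appendix \ref{app:B} treats inlier noise.

\textbf{Notations:} We write $\Id$ for the identity matrix, $\bs e_1,\dots,\bs e_n$ for its columns, and $\Pj$ for the orthogonal projector onto the column space $\SPAN(\X)$ of the regressor matrix. For $\bs v\in\Real^n$, $\supp(\bs v)=\{i: v_i\neq0\}$ and $\|\bs v\|_\infty=\max_i|v_i|$. An index set $S$ has cardinality $|S|$ and complement $S^c$. The vector $F_S(\bs v)$ agrees with $\bs v$ on $S$ and vanishes on $S^c$.

\section{Preliminaries and related work}
\label{sec:prelim}
Throughout, $\X\in\Real^{n\times m}$ has full column rank and the observations are
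\begin{equation}
\bs y=\X\bs\theta_0+\bs u_0+\bs\eta,\qquad \|\bs\eta\|_2\le\epsilon_0,
\label{eq:model}
\end{equation}
where $\bs u_0$ is the outlier vector and $\bs\eta$ is the inlier noise. We put $S=\supp(\bs u_0)$, assume that $1\le|S|\le s$, and let $\umin$ be the smallest magnitude of a non-zero entry of $\bs u_0$.\footnote{If $\bs u_0=\bs 0$, then $\umin$ is undefined, and GARD simply stops after its initial Least-Squares fit.} Two groups of earlier results are relevant.

\subsection{Guarantees for GARD}
\begin{itemize}
\item \textbf{The original proof \cite{gard}:}\\
After three preparatory norm estimates, the Gram matrix of the active columns is inverted in block form. This expresses the $k$-th residual as $(\Id-\Pj)\bs v_k$ for an explicit vector $\bs v_k$. A bound on the inverse of a Schur complement then gives $\|\bs v_k\|_2<\|\bs u_0\|_2$, which lets the hypothesis be used at every step. From this proof we retain the form of the residual and the estimate $\|\Pj\bs v\|_\infty\le\delta_s^2\|\bs v\|_2$ for sparse $\bs v$, with $\delta_s$ as in Definition \ref{def:angle}. Both are derived afresh below.

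\item \textbf{Later work \cite{tuning,oblivious}:}\\
Kallummil and Kalyani note that GARD can be viewed as OMP applied after projecting out $\SPAN(\X)$ \cite{tuning}. Their analysis of a new stopping rule quotes the guarantee of \cite{gard} with its original constants \cite[Lemma 1]{oblivious}. We know of no earlier simplification of its proof.
\end{itemize}

\subsection{Guarantees for OMP}
\begin{itemize}
\item \textbf{Reduction to the first step \cite{tropp,benhaim,moshen}:}\\
Tropp \cite{tropp} uses the fact that, after correct selections, the residual of OMP is again a combination of the correct atoms, so that each step can be treated like the first. The short proof of Mo and Shen \cite{moshen} proceeds in this way, and Ben-Haim, Eldar and Elad \cite{benhaim} use the idea in the presence of noise. Our induction follows this pattern.

\item \textbf{Restricted Isometry Property (R.I.P.) \cite{davenport,moshen,wen}:}\\
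Davenport and Wakin \cite[Corollary 3.1]{davenport} obtain a correct selection by showing that the correlations approximate a sparse vector to within half of its largest entry. We borrow this comparison. They apply it to the undetected part of the signal, which calls for an R.I.P. estimate for the dictionary orthogonalized against the selected atoms. Applying it to the whole error makes such an estimate unnecessary. The sharp R.I.P. condition for noisy OMP is given in \cite{wen}, and our condition \eqref{eq:weaknoise} has the same form.
\end{itemize}
These R.I.P. theorems concern order $s+1$, while the hypothesis of \cite{gard} concerns order $s$. Applying them to the dictionary $\Id-\Pj$ does not cover every case of the main theorem.\footnote{Let $s=1$ and $\X=(1,1,t)^T$ with $0<t<1$. Then $\delta_1^2=1/(2+t^2)<1/2$, so \eqref{eq:orig} holds. However, $\Id-\Pj$ fixes $(1,-1,0)^T$ and nearly annihilates $(1,1,0)^T$ for small $t$. Even after the best rescaling, its R.I.P. constant of order $2$ tends to $1$ as $t\to0$.} Our proofs invoke none of the results listed in this section.

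\section{Greedy Algorithm for Robust Denoising (GARD)}
\label{sec:gard}
The input is $\X$, $\bs y$ and $\epsilon_0$. Starting from $S_0=\emptyset$, the algorithm of \cite{gard} does the following for $k=0,1,\dots$
\begin{itemize}
\item \textit{Solution}: Choose $(\bs\theta^{(k)},\bs u^{(k)})$ to minimize $\|\bs y-\X\bs\theta-\bs u\|_2$ subject to $\supp(\bs u)\subseteq S_k$, and set $\bs r^{(k)}=\bs y-\X\bs\theta^{(k)}-\bs u^{(k)}$.
\item \textit{Termination}: If $\|\bs r^{(k)}\|_2\le\epsilon_0$, stop and return $(\bs\theta_*,\bs u_*)=(\bs\theta^{(k)},\bs u^{(k)})$.
\item \textit{Selection}: Otherwise, choose $j\notin S_k$ to maximize $|r^{(k)}_j|$, and set $S_{k+1}=S_k\cup\{j\}$.
\end{itemize}
Ties may be broken arbitrarily.

\begin{remark}
The only property of the iterates needed for the main theorem is that they satisfy the normal equations of the Least-Squares step:
\begin{equation}
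\Pj\bs r^{(k)}=\bs 0,\qquad r^{(k)}_i=0\quad\text{for all } i\in S_k.
\label{eq:normal}
\end{equation}
\end{remark}

\section{Theoretical results}
\label{sec:theory}
We first state the main theorem, which concerns data free of inlier noise. Support recovery and the estimation error in the general model follow.

\subsection{The case of outliers only}
As in \cite{mitra,gard}, the regressor matrix enters through the following constant.
\begin{definition}
\label{def:angle}
We denote by $\delta_s$ the least constant for which
\begin{equation}
|\langle\bs w,\bs v\rangle|\le\delta_s\|\bs w\|_2\|\bs v\|_2
\label{eq:angle}
\end{equation}
whenever $\bs w\in\SPAN(\X)$ and $\bs v$ has at most $s$ non-zero entries. The angle $\arccos\delta_s$ is called the smallest principal angle.
\end{definition}
\noindent It will be convenient to write $\rho=\delta_s^2\sqrt{|S|}$.

\begin{theorem}
\label{thm:main}
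Let $\bs\eta=\bs 0$ and $\epsilon_0=0$ in \eqref{eq:model}. If
\begin{equation}
\delta_s<\sqrt{\frac{\umin}{2\|\bs u_0\|_2}},
\label{eq:orig}
\end{equation}
or more generally if $\rho<1/2$, then GARD stops after exactly $|S|$ selections and returns $\bs\theta_*=\bs\theta_0$ and $\bs u_*=\bs u_0$.
\end{theorem}
\noindent See Appendix \ref{app:A} for the proof.

\begin{remark}
Under \eqref{eq:orig}, this is Theorem 3 of \cite{gard}. That theorem also assumes that the decomposition of $\bs y$ is unique, which we do not need. Moreover, for $\delta_s>0$ and $|S|\ge2$, condition \eqref{eq:orig} fails once one outlier is sufficiently larger than another. The condition $\rho<1/2$ does not depend on the magnitudes at all.
\end{remark}

\subsection{The case of both inlier and outlier noise}
\begin{theorem}
\label{thm:noise}
In the model \eqref{eq:model}, suppose that
\begin{equation}
\delta_s<\sqrt{\frac{\umin-(2+\sqrt6)\epsilon_0}{2\|\bs u_0\|_2}},
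\label{eq:orignoise}
\end{equation}
or more generally that
\begin{equation}
\rho+\frac{\epsilon_0}{\umin}<\frac12.
\label{eq:weaknoise}
\end{equation}
Then GARD stops at step $k=|S|$, with $S_k=\supp(\bs u_*)=S$.
\end{theorem}
\noindent See Appendix \ref{app:B} for the proof. Under \eqref{eq:orignoise}, this is Theorem 4 of \cite{gard}.

The normal equations also give the error bound of \cite[Theorem 5]{gard}, with $1-\delta_s^2$ in place of $1-\delta_s$.

\begin{theorem}
\label{thm:error}
Let $\tau$ be the smallest singular value of $\X$. If $\delta_s<1$ and GARD stops with $S_k=S$, then
\[
\|\bs\theta_*-\bs\theta_0\|_2\le\frac{\epsilon_0}{\tau\sqrt{1-\delta_s^2}}.
\]
\end{theorem}
\begin{proof}
Put $\bs h=\X(\bs\theta_*-\bs\theta_0)$. By \eqref{eq:model} and \eqref{eq:normal}, the final residual equals $F_{S^c}(\bs\eta-\bs h)$ and is orthogonal to $\bs h$. Thus $\|F_{S^c}(\bs h)\|_2^2=\langle\bs\eta,F_{S^c}(\bs h)\rangle$, and so $\|F_{S^c}(\bs h)\|_2\le\epsilon_0$. Applying \eqref{eq:angle} to $\bs h$ and $F_S(\bs h)$ gives $\|F_S(\bs h)\|_2\le\delta_s\|\bs h\|_2$. Hence $\|\bs h\|_2^2\le\delta_s^2\|\bs h\|_2^2+\epsilon_0^2$, and the claim follows from $\|\bs h\|_2\ge\tau\|\bs\theta_*-\bs\theta_0\|_2$.
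\end{proof}

\begin{remark}
Condition \eqref{eq:weaknoise} reads $(1-2\rho)\umin>2\epsilon_0$, and the right-hand side cannot be replaced by $c\,\epsilon_0$ for any $c<2$. Let $\X$ be the column of $n$ ones and $s=1$, so that $\rho=1/n$. Take $\epsilon_0>0$, $\bs u_0=2\epsilon_0\bs e_1$ and $\bs\eta=-\epsilon_0\bs e_1$. Then $(1-2\rho)\umin>c\,\epsilon_0$ for large $n$. Yet $\bs r^{(0)}=\epsilon_0(\Id-\Pj)\bs e_1$ has norm at most $\epsilon_0$, so GARD stops without finding the outlier.
\end{remark}

\section{Conclusions}
\label{sec:concl}
The exact recovery theorem for GARD follows from the normal equations and two applications of the inequality that defines the principal angle. Measuring the residual against the current outlier error removes the block inversion, the Schur complement bound and the norm comparison between steps. It also removes the dependence on the spread of the outlier magnitudes, and it accommodates inlier noise through one additional term.

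\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:A}
\begin{proof}
Since $\|\bs u_0\|_2\ge\sqrt{|S|}\,\umin$, condition \eqref{eq:orig} implies $\rho<1/2$.

Suppose that GARD has reached step $k$ with $S_k\subseteq S$, as is the case for $k=0$. The error $\bs v=\bs u_0-\bs u^{(k)}$ then vanishes outside $S$. Applying $\Id-\Pj$ to $\bs r^{(k)}=\X(\bs\theta_0-\bs\theta^{(k)})+\bs v$ and using \eqref{eq:normal}, we get
\[
\bs r^{(k)}=\bs v-\Pj\bs v.
\]
By \eqref{eq:angle}, $|\langle\Pj\bs v,\bs e_i\rangle|\le\delta_s\|\Pj\bs v\|_2$ for every $i$, and $\|\Pj\bs v\|_2^2=\langle\Pj\bs v,\bs v\rangle\le\delta_s\|\Pj\bs v\|_2\|\bs v\|_2$. Therefore
\begin{equation}
\|\Pj\bs v\|_\infty\le\delta_s\|\Pj\bs v\|_2\le\delta_s^2\|\bs v\|_2\le\delta_s^2\sqrt{|S|}\,\|\bs v\|_\infty=\rho\|\bs v\|_\infty.
\label{eq:chain}
\end{equation}

If $\bs v\neq\bs 0$, each entry of $\bs r^{(k)}$ thus differs from that of $\bs v$ by less than $\frac12\|\bs v\|_\infty$. For an index $i\in S$ with $|v_i|=\|\bs v\|_\infty$, this gives
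\begin{equation}
|r^{(k)}_i|>\tfrac12\|\bs v\|_\infty>|r^{(k)}_j|\qquad\text{for all } j\notin S.
\label{eq:gap}
\end{equation}
So GARD does not stop, and since $i\notin S_k$ by \eqref{eq:normal}, it selects a new index from $S$.

This can happen at most $|S|$ times, so GARD reaches a step with $S_k\subseteq S$ and $\bs v=\bs 0$. There $\bs u^{(k)}=\bs u_0$, which forces $S_k=S$, and $\X(\bs\theta_0-\bs\theta^{(k)})=\bs r^{(k)}=\bs 0$. Hence GARD stops, and $\bs\theta^{(k)}=\bs\theta_0$ because $\X$ has full column rank.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}
\label{app:B}
\begin{proof}
Condition \eqref{eq:orignoise} gives $2\rho\,\umin\le2\delta_s^2\|\bs u_0\|_2<\umin-2\epsilon_0$, so it implies \eqref{eq:weaknoise}.

Suppose again that GARD has reached step $k$ with $S_k\subseteq S$, and put $\bs v=\bs u_0-\bs u^{(k)}$. This time \eqref{eq:normal} gives $\bs r^{(k)}=\bs v-\Pj\bs v+(\Id-\Pj)\bs\eta$, where the last term has Euclidean norm at most $\epsilon_0$. Inequality \eqref{eq:chain} still holds, since it used only $\supp(\bs v)\subseteq S$.

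If $\|\bs v\|_\infty\ge\umin$, then by \eqref{eq:weaknoise}
\[
\|\bs r^{(k)}-\bs v\|_\infty\le\rho\|\bs v\|_\infty+\epsilon_0\le\Big(\rho+\frac{\epsilon_0}{\umin}\Big)\|\bs v\|_\infty<\tfrac12\|\bs v\|_\infty,
\]
and \eqref{eq:gap} follows as before. In particular, $\|\bs r^{(k)}\|_2>\umin/2>\epsilon_0$. So GARD does not stop, and it selects a new index from $S$.

This can happen at most $|S|$ times, so GARD reaches a step with $S_k\subseteq S$ and $\|\bs v\|_\infty<\umin$. There $\bs u^{(k)}$ is non-zero at every index of $S$, so $\supp(\bs u^{(k)})=S_k=S$. The pair $(\bs\theta_0,\bs u_0)$ is then admissible in the Least-Squares step. Hence $\|\bs r^{(k)}\|_2\le\|\bs\eta\|_2\le\epsilon_0$, and GARD stops.
\end{proof}

\end{document}
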